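\documentclass[a4paper,fleqn]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{A One-Identity Convergence Proof for the Coordinate Proximal
Predictor--Corrector Method for Monotone Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the coordinate proximal predictor--corrector (CPPC) method of Wang and
Xia for the monotone absolute value equation $Ax-|x|=b$ and simplify its convergence
proof.  A single identity, read at the current point and at the predictor, replaces
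their stationarity proposition, alignment lemma and two residual comparisons.  It
gives a one-step inequality from which whole-sequence convergence, the $O(K^{-1/2})$
best-iterate bound and linear convergence under a positive monotonicity margin all
follow.  The algorithm and the hypotheses are unchanged, and no constant is worse.  In
the linear rate, the dependence on the margin improves from quadratic to linear.

\medskip\noindent
\textbf{Keywords:} absolute value equation; monotone equation; predictor--corrector
method; Fej\'er monotonicity; linear convergence.\quad
\textbf{MSC:} 65H10, 65K05, 90C30.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for
a zero of
\begin{equation}\label{eq:ave}
    \Phi(x):=Ax-|x|-b.
\end{equation}
Its solvability and its link with linear complementarity were studied by Mangasarian
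and Meyer \cite{MM2006}.  Available solvers include Picard iteration \cite{Rohn2014},
Gauss--Seidel schemes that keep the absolute value implicit \cite{EHS2017}, and
Douglas--Rachford splitting \cite{CYH2023}; see \cite{Hladik2026} for a survey.

When $\Phi$ is monotone, one can also project the current point onto a hyperplane
that separates it from the solutions, as in Solodov and Svaiter \cite{SS1999}.  Liu
and Xia \cite{LX2025} constructed such a hyperplane for general monotone Lipschitz
equations by moving one greedily chosen coordinate.  Wang and Xia \cite{WX2026} made
this move an exact proximal step for the AVE, which gives the coordinate proximal
predictor--corrector (CPPC) method.  Their main theorem states that CPPC converges
from any starting point whenever $\Phi$ is monotone and has a zero.  It is accompanied
by a best-iterate bound and, under strong monotonicity, a linear rate
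\cite[Theorems~4.3--4.5]{WX2026}.

We give a simpler proof of these three theorems.  The argument of \cite{WX2026}, the
only earlier one we know, splits $\Phi$ into an affine map and a gradient and
establishes four facts about the predictor one at a time.  We instead write $\Phi(z)$,
for arbitrary $z$, as a sum of three terms.  One term vanishes at the current point,
and another vanishes in the selected coordinate of the predictor.  These two
cancellations give everything needed about the predictor.  The concluding Fej\'er
argument is the classical one, used also in \cite{SS1999,WX2026}.

Section~\ref{sec:structure} derives the identity.  Section~\ref{sec:method} recalls
the method and compares the proofs, and Section~\ref{sec:convergence} proves the
theorems.

\section{AVE structure and a residual identity}\label{sec:structure}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard
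basis vectors, $\sym(A):=(A+A^\top)/2$, and $S$ for the zero set of $\Phi$.

\subsection{Monotonicity and step parameters}

The standing assumption is
\begin{equation}\label{eq:assumption}
    \sym(A)\succeq(1+m)I\quad\text{for some }m\geq0,\qquad S\neq\varnothing.
\end{equation}
With $m=0$ this is the hypothesis of the main theorem of \cite{WX2026}.  Since
$|\cdot|$ is nonexpansive, all $y\in\R^n$ and $x^*\in S$ satisfy
\begin{equation}\label{eq:monotone}
    \langle\Phi(y),y-x^*\rangle
    =\langle A(y-x^*)-(|y|-|x^*|),\,y-x^*\rangle
    \geq m\|y-x^*\|^2.
\end{equation}
Fix $\rho\in(0,1)$ and $\epsilon>0$.  The method uses the steps
$\gamma_j:=\rho/\max\{a_{jj}-1,\epsilon\}$, so that
\begin{equation}\label{eq:gamma}
    \gamma_jm\leq\gamma_j(a_{jj}-1)\leq\rho.
\end{equation}
Put $\Gamma:=\diag(\gamma_1,\ldots,\gamma_n)$ and $\gamma_*:=\min_j\gamma_j$.

\subsection{The residual identity}

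For $x\in\R^n$, let $q:=x-\Gamma((A-I)x-b)$.  The proximal point $p=p(x)$ and the
proximal residual of \cite{WX2026} are
\begin{equation}\label{eq:prox}
    p_j:=\argmin_{t\in\R}\Bigl\{\min\{t,0\}^2+\frac{(t-q_j)^2}{2\gamma_j}\Bigr\},
    \qquad R(x):=\Gamma^{-1}(x-p).
\end{equation}

\begin{proposition}\label{prop:identity}
For all $x,z\in\R^n$, with $p=p(x)$,
\begin{equation}\label{eq:identity}
    \Phi(z)=(I+\Gamma)R(x)+\bigl(|p|-|z|\bigr)-A(x-z).
\end{equation}
\end{proposition}

\begin{proof}
Setting the derivatives in \eqref{eq:prox} to zero gives $p-|p|-R(x)+(A-I)x-b=0$.
As $x-p=\Gamma R(x)$, this reads $Ax-b=(I+\Gamma)R(x)+|p|$.  Subtract $|z|+A(x-z)$
from both sides.
\end{proof}

\section{The predictor--corrector method}\label{sec:method}

\subsection{The iteration}

One step of CPPC \cite[Algorithm~1]{WX2026} from a point $x$ is as follows.  Choose
any index $i$ with $|R_i(x)|=r:=\|R(x)\|_\infty$.  If $r=0$, stop and return $x$.
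Otherwise set
\begin{equation}\label{eq:cppc}
    d:=\gamma_iR_i(x)e_i,\qquad y:=x-d,\qquad v:=\Phi(y),\qquad
    \lambda:=\frac{\langle v,d\rangle}{\|v\|^2},\qquad x^+:=x-\lambda v.
\end{equation}
Thus the predictor $y$ is $x$ with its $i$th entry replaced by $p_i$.  The iterates
are $x^{k+1}:=(x^k)^+$, with $x^0\in\R^n$ arbitrary.  The implementation in
\cite{WX2026} also stores $Ax^k$, which affects only the cost of a step.

\subsection{Relation to earlier analyses}

Identity \eqref{eq:identity} is a rearrangement of the proximal optimality condition,
which Wang and Xia use in three separate arguments.  Leaving $z$ free and $A$ unsplit
allows us to use it once.  Their intermediate steps are replaced as follows.

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Step in \cite{WX2026} & Present proof\\
\midrule
$R(x)=0\iff\Phi(x)=0$, by proximal fixed points (Proposition~2.2) & not needed\\
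Comparison of $\Phi(x)$ with $R(x)$, by a Lipschitz gradient bound
    & \eqref{eq:identity} at $z=x$\\
Passage from $\Phi(x)$ to $\Phi(y)$, by a second Lipschitz bound
    & \eqref{eq:identity} at $z=y$\\
Alignment of $v$ with $d$ (Lemma~4.1) & row $i$ of \eqref{eq:identity} at $z=y$\\
Error bound $m\|x-x^*\|\leq\|\Phi(x)\|$ for the linear rate & not needed\\
\bottomrule
\end{tabular}
\end{center}

For the linear rate we bound $\lambda$ from below and keep the term $m\|y-x^*\|^2$ of
\eqref{eq:monotone}.  This device is borrowed from the extragradient literature; see
Tseng \cite{Tseng1995} and, for the same corrector with a full-residual predictor,
Yoon et al.\ \cite[Lemma~3.2 and Theorem~3.4]{Yoon2026}.  The greedy coordinate
analysis of \cite[Section~3.1]{LX2025} does not cover CPPC directly.  It selects the
largest entry of $\Phi$ rather than of $R$, and for \eqref{eq:ave} it requires steps
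below $1/(a_{ii}+1)$, which $\gamma_i$ may exceed.  No result of these papers is
used below.

\section{Convergence and rates}\label{sec:convergence}

\subsection{Global convergence and best-iterate bound}

Define
\[
    C_R:=\Bigl(\sum_{j=1}^n(1+2\gamma_j)^2\Bigr)^{1/2},\qquad
    C:=C_R+\max_j\gamma_j\|Ae_j\|,\qquad
    \lambda_*:=\frac{(1-\rho)\gamma_*}{C^2}.
\]

\begin{lemma}[One step]\label{lem:step}
For every $x\in\R^n$ we have $\|\Phi(x)\|\leq C_Rr$.  If $r>0$, then $v\neq0$ and,
for every $x^*\in S$,
\begin{equation}\label{eq:step}
    \|x^+-x^*\|^2\leq\|x-x^*\|^2
    -\lambda_*\bigl[(1-\rho)\gamma_ir^2+2m\|y-x^*\|^2\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Take $z=x$ or $z=y$ in \eqref{eq:identity}.  Each $z_j$ equals $x_j$ or $p_j$, so
$|p_j-z_j|\leq\gamma_jr$, and the sum of the first two terms has norm at most $C_Rr$.
For $z=x$ the third term vanishes.  For $z=y$ it equals $-\gamma_iR_i(x)Ae_i$, and the
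second term vanishes in row $i$.  Hence
\[
    \|\Phi(x)\|\leq C_Rr,\qquad \|v\|\leq Cr,\qquad
    v_i=(1+\gamma_i-\gamma_ia_{ii})R_i(x).
\]
Let $r>0$.  By \eqref{eq:gamma}, $\langle v,d\rangle\geq(1-\rho)\gamma_ir^2>0$, so
$v\neq0$ and $\lambda\geq\lambda_*$.  Since $\lambda\|v\|^2=\langle v,d\rangle$ and
$x=y+d$, expanding the square gives
\[
    \|x^+-x^*\|^2=\|x-x^*\|^2
    -\lambda\bigl[\langle v,d\rangle+2\langle v,y-x^*\rangle\bigr].
\]
Insert these two lower bounds and \eqref{eq:monotone}.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Under \eqref{eq:assumption}, every step of CPPC is well defined.  If the method stops,
it returns a solution.  Otherwise $x^k$ converges to a solution, and
\[
    \sum_{k=0}^\infty\|R(x^k)\|_\infty^2<\infty,\qquad
    R(x^k)\to0,\qquad\Phi(x^k)\to0.
\]
\end{theorem}

\begin{proof}
The first two claims are contained in Lemma~\ref{lem:step}.  If the method does not
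stop at any of $x^0,\ldots,x^K$, adding the inequalities \eqref{eq:step} gives
\begin{equation}\label{eq:sum}
    \sum_{k=0}^K\|R(x^k)\|_\infty^2
    \leq\frac{C^2\|x^0-x^*\|^2}{(1-\rho)^2\gamma_*^2}
    \qquad(x^*\in S).
\end{equation}
For an infinite run the series therefore converges, so $R(x^k)\to0$ and, by the lemma,
$\Phi(x^k)\to0$.  By \eqref{eq:step}, $\|x^k-x^*\|$ is nonincreasing for each
$x^*\in S$.  Thus a subsequence converges to some $\bar x$, and $\Phi(\bar x)=0$ by
continuity.  Then $\|x^k-\bar x\|$ is nonincreasing and tends to zero along a
subsequence, so $x^k\to\bar x$.
\end{proof}

\begin{theorem}[Best-iterate bound]\label{thm:best}
Under \eqref{eq:assumption}, for all $x^*\in S$ and $K\geq0$, the generated iterates
satisfy
\[
    \min_{k\leq K}\|R(x^k)\|_\infty
    \leq\frac{C\|x^0-x^*\|}{(1-\rho)\gamma_*\sqrt{K+1}},\qquad
    \min_{k\leq K}\|\Phi(x^k)\|
    \leq\frac{C_RC\|x^0-x^*\|}{(1-\rho)\gamma_*\sqrt{K+1}}.
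\]
\end{theorem}

\begin{proof}
If the method stops at an index $k\leq K$, both minima are zero.  Otherwise bound the
smallest term in \eqref{eq:sum} by the average, and use $\|\Phi(x)\|\leq C_Rr$.
\end{proof}

Theorem~\ref{thm:global} is \cite[Theorem~4.3]{WX2026}.  Theorem~\ref{thm:best}
implies \cite[Theorem~4.4]{WX2026}, which states the same bounds with $C$ replaced by
the larger constant $C_\Phi:=C_R+\max_j\gamma_j(\|Ae_j\|+1)$.

\subsection{Linear rate under a positive margin}

\begin{theorem}[Linear convergence]\label{thm:linear}
Let $\sym(A)\succeq(1+m)I$ with $m>0$.  For every $b$, the AVE has exactly one
solution $x^*$, and each step of CPPC satisfies
\begin{equation}\label{eq:linear}
    \|x^{k+1}-x^*\|^2\leq(1-\theta)\|x^k-x^*\|^2,\qquad
    \theta:=\frac{(1-\rho)^2\gamma_*m}{C^2}\in(0,1).
\end{equation}
Moreover, $\|\Phi(x^k)\|\leq(\|A\|+1)(1-\theta)^{k/2}\|x^0-x^*\|$.
\end{theorem}

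\begin{proof}
Since $\|Az\|\geq(1+m)\|z\|$ for all $z$, the usual Picard map
$x\mapsto A^{-1}(|x|+b)$ is a contraction, and its fixed point is the unique solution.
By \eqref{eq:gamma}, $\gamma_ir^2=\|d\|^2/\gamma_i\geq m\|d\|^2/\rho$.  The bracket in
\eqref{eq:step} is therefore at least
\[
    (1-\rho)m\Bigl(\frac{\|d\|^2}{\rho}+\frac{\|y-x^*\|^2}{1-\rho}\Bigr)
    \geq(1-\rho)m\|x-x^*\|^2,
\]
by convexity of $\|\cdot\|^2$ and $x-x^*=d+(y-x^*)$.  This gives \eqref{eq:linear},
where $\theta<1$ because $\gamma_*m\leq\rho<1<C$.  The last claim follows from
$\|\Phi(x)\|\leq(\|A\|+1)\|x-x^*\|$.
\end{proof}

The contraction factor in \cite[Theorem~4.5]{WX2026} is $1-\eta$, where
\[
    0<\eta:=\frac{(1-\rho)^2\gamma_*^2m^2}{C_\Phi^2C_R^2}
    <\frac{\gamma_*m}{C_R^2}\,\theta<\frac{\rho}{n}\,\theta .
\]
Hence Theorem~\ref{thm:linear} implies that theorem and enlarges the guaranteed
relative decrease by a factor greater than $n/\rho$.  For fixed $\rho$ and $\epsilon$,
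the first power of $m$ is the right order as $m\to0$.  Indeed, for $n=1$, $A=1+m$,
$b=0$ and $x^0>0$, the iteration is $x^{k+1}=(1-\gamma_1m)x^k$, so the relative
decrease of the squared error is at most $2\rho m/\epsilon$.

\section{Conclusion}

The convergence theory of CPPC reduces to identity \eqref{eq:identity}, evaluated at
two points, and the expansion of one square.  The resulting inequality
\eqref{eq:step} is summed to obtain global convergence and the best-iterate bound.
With a positive margin, the same inequality is a contraction, with a better factor than
the one in \cite{WX2026}.

\end{document}
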